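# Price Memory as a Substitute for Price Experiments in Feature-based Retail Electricity Pricing

Claude

*Autonomous unpublished manuscript*

A utility prices electricity for $N$ customers over $T$ periods while learning their segments and a linear consumption model in each segment. Consumption depends on features and, because customers shift load, on past prices. Keskin, Li and Sunar examine this lagged price effect numerically and regard it as analytically intractable. We ask how the shape of the customers' memory affects the cost of learning. We solve the full-information problem and prove that learning price sensitivity costs order $\nu^{-2}\log(1+\nu^2\sqrt{NT})$, for an explicit index $\nu$. We then classify memories. If the lagged variables obey a linear recursion, $\nu$ is always zero and the cost is $\sqrt{NT}$. Otherwise $\nu$ is positive for almost all parameters and the cost is logarithmic. With positive lag effects, a set of lags forces square-root regret exactly when it has the form $\{g,2g,\dots,mg\}$, and a single weighted average does so exactly when it is exponential smoothing. The memory calibrated by Keskin, Li and Sunar is on the logarithmic side, where a policy with no price experiments is rate-optimal.

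*Key words:* feature-based dynamic pricing, lagged price effect, clustering, retail electricity, minimax regret.

*History:* This version: January 2027.

## 1. Introduction

### 1.1. Overview and Practical Motivations

A household that faces a high electricity price often postpones consumption, so its current load depends on earlier prices. Keskin et al. (2021, §7.3) find such an effect in smart meter data from Texas. Their regret theory for joint clustering and feature-based pricing excludes it, because the resulting dynamic program appears to need a very large state. Their policy begins with a phase of random prices, with or without the lagged effect.

Without lags, such experiments have a clear purpose. Under linear demand the optimal price is affine in the features, so data generated by optimal prices cannot separate the price effect from the feature effects. Lags add unknown coefficients and make pricing errors persist, and one might expect them to make matters worse. We show that they often remove the need for experiments, and we determine for which memories they do.

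### 1.2. Motivation via Two Lags

Suppose that a customer reacts to the prices of the previous hour and the previous day:
$$D_t=\gamma+\alpha x_t-bp_t+c_1p_{t-1}+c_{24}p_{t-24}+\varepsilon_t .$$
Raising $p_t$ moves load into the next hour. The value of that load depends on $p_{t+1}$, which responds to $p_{t-23}$. The optimal $p_t$ therefore depends on $p_{t-23}$. This variable is absent from the consumption equation, and it keeps moving because features do. It acts as an instrument that optimal pricing supplies for free.

With lags 1 and 2, the same reasoning leads back to $p_{t-1}$, which is already a regressor. No instrument appears.

### 1.3. Main Contributions

**1.3.1. Solving the full-information problem.** The optimal price is affine in the current features and past prices within each cluster. It depends on the feature distribution only through cluster probabilities and cluster means (Proposition 1).

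**1.3.2. Classifying memories.** We measure the strength of the free instrument by an index $\nu$. Theorem 1 shows that $\nu$ vanishes identically if the lagged variables can be updated by a linear recursion, and only on a null set otherwise. For lag sets and single weighted averages, there are no exceptions with positive coefficients.

**1.3.3. Matching regret bounds.** One policy attains the optimal order of regret for all $N$, $T$ and $\nu$, without knowing $T$ or $\nu$ (Theorems 2 and 3). The bounds have no logarithmic gap. Table 1 lists the resulting minimax rates.

**Table 1. Order of the Minimax Average Regret with Positive Lag Effects**

| Memory | Fully heterogeneous features | Mixed features |
|---|---|---|
| Recursive (e.g., one lag, lags $g,\dots,mg$, exponential smoothing) | $\frac1{\sqrt{NT}}+\frac1T$ | $\frac1{\sqrt{NT}}+\frac{\log T}T$ |
| Any other lag set or single weighted average, and block averages | $\frac{\log T}{NT}+\frac1T$ | $\frac{\log T}T$ |

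### 1.4. Related Literature

The three feature types, the cluster-specific consumption model and the lagged price effect come from Keskin et al. (2021). Square-root lower bounds without lags are due to Keskin and Zeevi (2014) and, with features, Ban and Keskin (2021). Logarithmic or polylogarithmic regret is known when demand at an incumbent price is given (Qiang and Bayati 2016) and when wholesale prices vary (Khezeli and Bitar 2018). Our seller has neither advantage.

Learning under reference effects is studied by den Boer and Keskin (2022), who include gain-seeking customers, for whom prices cycle. Agrawal and Tang (2024) obtain $\tilde O(\sqrt T)$ regret when the reference price is a running average. In our model the response is linear, and the useful price variation comes from the interaction of memory with features.

The closest theory is in adaptive linear-quadratic control. Unstructured systems have square-root regret (Simchowitz and Foster 2020), while structure that identifies the controller permits logarithmic or polylogarithmic regret (Faradonbeh et al. 2020, Lee et al. 2024). Ziemann and Sandberg (2022) give lower bounds for uninformative optimal policies. Liu (2026) places the boundary between the two local minimax rates at controller identifiability. The principle that identifiability decides the rate is thus known. To our knowledge, the classification of memories is new, as are the rates that hold jointly in $N$, $T$ and $\nu$ with unknown clusters.

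Our lower bound builds on the van Trees arguments of Keskin and Zeevi (2014) and Ziemann and Sandberg (2022). Lemma 1 is a case of the Choquet–Deny-type lemma of Shanbhag (1977). Arithmetic progressions play a similar role in Toeplitz matrix completion (Johnson et al. 1999).

Section 2 gives the model, §3 solves the full-information problem, and §4 describes the policy. Section 5 states the main results, §6 treats extensions, and §7 concludes. Proofs are in the appendices.

## 2. Problem Formulation

### 2.1. Basic Model Elements

**Features.** In period $t$, the seller observes $x_{i,t}=(\xi_{i,t},z_i)$ for each customer $i$. This vector lies in a known compact box $\mathcal X\subset\mathbb R^d$. The *user-heterogeneous* part $z_i$ is arbitrary and fixed. The varying part $\xi_{i,t}$ has two independent components. The *time-heterogeneous* component is shared by all customers and i.i.d. over $t$. The *fully heterogeneous* component is i.i.d. over $i$ and $t$.

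In the *fully heterogeneous setting*, only the last type is present and we put $\Lambda_T=1$. In the *mixed setting*, at least one time-heterogeneous feature is present and we put $\Lambda_T=\log T$.

**Clusters.** The support of $\xi_{i,t}$ is a union of $K$ connected compact clusters, whose mutual distances exceed a known $\eta>0$. Cluster $k$ has probability $f_k$ and mean $\mu_k$. For some $f_0>0$, every ball of radius $\eta/6$ centered in the support has probability at least $f_0$, and every cluster has covariance at least $f_0I$. We take $f_0$ small enough that densities within a factor of two of the uniform density on the box qualify.

**Memory.** Let $\phi^1,\dots,\phi^m$ be known, linearly independent, nonnegative, summable sequences indexed by $j\ge1$. We call them *kernels*. With $\Phi_j=(\phi^1_j,\dots,\phi^m_j)^\top$, the lagged variables are
$$r_{i,t}=\sum_{j\ge1}\Phi_j\,p_{i,t-j}.$$
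A *lag set* is the case in which each kernel is the indicator of one lag.

Let $\mathcal V$ be the span of the kernels, and let $S$ be the shift $(Sv)_j=v_{j+1}$. We assume that the kernels and all their shifts span a finite-dimensional space $\mathcal U$. This holds for all kernels with rational generating functions, including finite memories and exponential smoothing. It implies exponential decay, since $S^nv\to0$ on $\mathcal U$.

**Consumption.** If $\xi_{i,t}$ is in cluster $k$ and the price is $p_{i,t}\in\mathcal P=[p_{\min},p_{\max}]$, then
$$D_{i,t}=a_{i,t}-b_kp_{i,t}+\kappa_k^\top r_{i,t}+\varepsilon_{i,t},\qquad a_{i,t}=\gamma_k+\alpha_k^\top x_{i,t}. \tag{1}$$
The shocks are independent of each other and of the features, with mean zero and variance at most $\sigma^2$. Prices before period 1 are known and lie in $\mathcal P$. Marginal cost is zero. We write $c_{k,j}=\kappa_k^\top\Phi_j$ for the effect of lag $j$.

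Each $\theta_k=(\gamma_k,\alpha_k,b_k,\kappa_k)$ lies in a known compact rectangle $\Theta$ with nonempty interior. On $\Theta$ and $\mathcal X$,
$$0<\underline a\le a_{i,t}\le\bar a,\qquad 0<\underline b\le b_k\le\bar b,\qquad \kappa_k\in[\underline\kappa,\bar\kappa]^m\ \text{ with }\underline\kappa\ge0,$$
and the coefficient vector of $\xi_{i,t}$ is never zero. With $\bar c_j=\bar\kappa\mathbf 1^\top\Phi_j$, we require
$$\sum_j\bar c_j<\underline b,\qquad 0<p_{\min}<\frac{\underline a}{2\bar b},\qquad p_{\max}>\frac{\bar a}{2(\underline b-\sum_j\bar c_j)}. \tag{2}$$
The first condition says that a permanent price increase lowers consumption. The other two keep optimal prices interior.

### 2.2. Admissible Policies and Performance Metric

An admissible policy chooses the prices of period $t$, possibly at random, from the current features and all earlier observations. The seller does not know the clusters, the feature distribution or the parameters.

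The *regret* $R(N,T)$ is the shortfall of $\mathbb E\sum_{i,t}p_{i,t}D_{i,t}$ from its maximum over admissible policies that know the instance. Each policy is evaluated along its own price history. The *average regret* is $R(N,T)/(NT)$.

Throughout, $N\ge1$ and $T\ge2$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\mathcal X,\Theta,\mathcal P,\eta,f_0,\sigma$ and the kernels.

## 3. Preliminaries on the Full-Information Problem

Fix a customer and drop the index $i$. Let $A_k$ be the mean of $a_t$ in cluster $k$. For use in §6.1, we allow the lag effects to depend on time, with $c_{t,k,j}=\kappa_k^\top\Phi_{t,j}\le\bar c_j$. For a horizon $H\in\{T,\infty\}$, consider
$$w_{t,j}=\sum_{l=1}^{H-t}\sum_kf_k\frac{u_{t+l,k,l}\,u_{t+l,k,l+j}}{h_{t+l,k}}\quad(j\ge0),\qquad q_t=\sum_{l=1}^{H-t}\sum_kf_k\frac{u_{t+l,k,l}\,(A_k+q_{t+l})}{h_{t+l,k}}, \tag{3}$$
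where $u_{t,k,j}=c_{t,k,j}+w_{t,j}$ for $j\ge1$ and $h_{t,k}=2b_k-w_{t,0}$. The associated pricing rule in cluster $k$ is
$$\varphi_t=\frac{a_t+q_t+\sum_{j\ge1}u_{t,k,j}\,p_{t-j}}{h_{t,k}}. \tag{4}$$

**PROPOSITION 1. (OPTIMAL PRICES)** *There are known constants $\underline h,\delta_0>0$ and $G_j\ge0$, with $\rho=\sum_jG_j<1$, for which the following hold.*

*(a) Iterating (3) from zero converges to a nonnegative solution with $h_{t,k}\ge\underline h$ and $u_{t,k,j}\le\underline hG_j$. For every history, $\varphi_t\in[p_{\min}+\delta_0,p_{\max}-\delta_0]$. The solution and the rule are uniformly Lipschitz in $(f_k,A_k,b_k,\kappa_k)_k$ and $a_t$.*

*(b) Let $h_{i,t}$ be the denominator in (4) for customer $i$. For $H=T$, every admissible policy satisfies*
$$R(N,T)=\tfrac12\,\mathbb E\sum_{i,t}h_{i,t}(p_{i,t}-\varphi_{i,t})^2 .$$
*In particular, (4) is optimal. For $H=\infty$, the identity holds up to an additive $O(N)$.*

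*(c) For time-invariant kernels and $H=\infty$, the solution does not depend on $t$, and $w=(w_j)_{j\ge1}$ lies in $\mathcal U$. The solution is analytic in the parameters, with bounded first and second derivatives.*

For sequences $u$ and $v$, define
$$u\star v=\sum_{l\ge1}u_lS^lv,\qquad\text{that is,}\qquad (u\star v)_j=\sum_{l\ge1}u_lv_{l+j}.$$
In case (c), the equation for $w$ becomes
$$w=\sum_k\frac{f_k}{h_k}\,u_k\star u_k,\qquad u_k=c_k+w. \tag{5}$$
The sequence $w$ is the extra weight that a forward-looking seller puts on past prices. Its component in $\mathcal V$ is collinear with $r_{i,t}$. The remainder is the instrument of §1.2.

**DEFINITION 1.** Let $w^\perp$ be the component of $w$ orthogonal to $\mathcal V$ in $\ell^2$. The *excitation index* is $\nu=\|w^\perp\|_2$.

## 4. Data-Driven Clustering and Pricing Policy

The policy works in epochs. For $n=1,2,4,\dots$, epoch $n$ consists of periods $n,\dots,2n-1$. The first epoch uses one cluster and arbitrary feasible estimates.

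**Step 1: Planning.** From the current estimates, compute the rule $\hat\varphi$ with $H=\infty$ and its index $\hat\nu$.

**Step 2: Pricing.** Let $\delta=\delta_0(Nn)^{-1/4}$ if $\hat\nu\le(Nn)^{-1/4}$, and let $\delta=0$ otherwise. Charge $p_{i,t}=\hat\varphi_{i,t}+\delta\omega_{i,t}$, where the $\omega_{i,t}$ are independent uniform signs.

**Step 3: Estimation of the clusters.** At the end of the epoch, join any two of its observations $\xi_{i,t}$ that are within distance $\eta$. Take the connected components as clusters and record their frequencies and means. In the next epoch, give each new observation the label of its nearest neighbor in this sample.

**Step 4: Estimation of the parameters.** In each estimated cluster, fit (1) to the epoch's data by least squares over $\Theta$.

Step 3 amounts to spectral clustering with the similarity $\mathbb I\{\|\xi-\xi'\|\le\eta\}$, using the null space of the Laplacian. The *experiment-free policy* is the variant that always takes $\delta=0$.

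## 5. Theoretical Analysis

### 5.1. Classification of Memories

Let $g$ be the greatest common divisor of the lags $j$ with $\Phi_j\ne0$.

**DEFINITION 2.** The memory is *recursive* if $S^g\mathcal V\subseteq\mathcal V$. Equivalently, there is a matrix $\mathbf A$ such that $r_{t+g}=\mathbf Ar_t+\Phi_gp_t$ along every price path.

A lag set is recursive exactly when it equals $\{g,2g,\dots,mg\}$. A single kernel is recursive exactly when $\phi_{ng}=\phi_g\lambda^{n-1}$ for some $\lambda\in[0,1)$. This is exponential smoothing with step $g$, and $\lambda=0$ gives a single lag.

**THEOREM 1. (CLASSIFICATION OF MEMORIES)**

*(a) If the memory is recursive, then $\nu=0$ for every instance.*

*(b) If it is not recursive, then for every $(f_k,b_k)_k$, the set of $(\kappa_k)_k$ with $\nu=0$ has Lebesgue measure zero.*

*(c) If it is a lag set or a single kernel and is not recursive, then $\nu>0$ whenever all entries of all $\kappa_k$ are positive.*

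Thus lags $\{1,2\}$ and $\{24,48\}$ never produce an instrument. With positive effects, lags $\{1,24\}$ and $\{2,3\}$ always do, and so does a moving average of two or more past prices.

The proof of (b) first shows that a zero set of positive measure forces $\mathcal V$ to be closed under $v\mapsto v\star v$. A fixed-point argument then finds an exponential kernel inside $\mathcal V$, and this kernel generates the shift.

**REMARK 1.** Nonnegativity of the kernels matters. The span of $(0,1,0)$ and $(1,0,-1)$ is closed under $v\mapsto v\star v$ but is not shift-invariant. The null set in (b) can also contain positive coefficients. For one cluster and kernels $(2,1,0)$ and $(0,0,1)$, taking $u$ to be a small multiple of $(6,3,2)$ makes $w$ a multiple of $(2,1,0)$.

### 5.2. Upper Bound on Regret

Let $\theta_k^{(i)}$ be $\theta_k$ with the contribution of $z_i$ absorbed into the intercept. If the classifier used in epoch $n$ is correct on the whole support, up to relabeling, define the error of that epoch's estimates by
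$$\mathcal E_n^2=\sum_k\Big(|\hat f_k-f_k|^2+\|\hat\mu_k-\mu_k\|^2+\frac1N\sum_i\|\hat\theta_k^{(i)}-\theta_k^{(i)}\|^2\Big).$$
Otherwise put $\mathcal E_n=1$. Let $n_*=Nn$ in the fully heterogeneous setting and $n_*=n$ in the mixed setting. Fix $L$ such that an element of $\mathcal U$ is determined by its first $L$ entries.

**PROPOSITION 2. (ESTIMATION ERROR)** *Let $n\ge2L$, and let $\hat\nu$ and $\delta$ be the values used in epoch $n$. Under either variant of the policy,*
$$\mathbb E\,\mathcal E_{2n}^2\lesssim\mathbb E\Big[\frac1{Nn(\hat\nu+\delta)^2}\Big]+\frac1{n_*}.$$

In this bound, memory with index $\hat\nu$ does the work of a price experiment of amplitude $\hat\nu$. Now define
$$\Psi(\nu,M)=\frac{\log(1+\nu^2\sqrt M)}{\nu^2},\qquad\Psi(0,M)=\sqrt M .$$

**THEOREM 2. (UPPER BOUND ON REGRET)** *On every instance, the policy of §4 satisfies*
$$R(N,T)\lesssim\Psi(\nu,NT)+N\Lambda_T .$$

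The constant does not depend on $\nu$. The first term grows like $\sqrt{NT}$ until $NT$ reaches $\nu^{-4}$, and logarithmically afterwards.

### 5.3. Lower Bounds on Regret

**THEOREM 3. (LOWER BOUNDS ON REGRET)** *Let the shocks be Gaussian with variance $\sigma^2>0$, and fix any admissible policy.*

*(a) Take an instance with index $\nu$ whose parameters are at distance at least $\epsilon_0$ from the boundary of $\Theta$. There is an instance with the same features, parameters within $\epsilon_0$, and index $\nu'$ satisfying $\Psi(\nu',NT)\asymp\Psi(\nu,NT)$, on which*
$$R(N,T)\gtrsim\Psi(\nu,NT)+N.$$
*The constant may also depend on $\epsilon_0$.*

*(b) In the mixed setting, some instance has $R(N,T)\gtrsim N\log T$.*

Part (a) shows that $\Psi$ cannot be improved near any interior instance. Part (b) has a different source. A forward-looking price depends on the mean of future weather, and each period yields one weather observation however many customers there are.

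**COROLLARY 1. (MINIMAX RATES)** *For a recursive memory, the minimax regret has order $\sqrt{NT}+N\Lambda_T$. For a nonrecursive lag set or single kernel with $\underline\kappa>0$, it has order $\log T+N\Lambda_T$, and the experiment-free policy attains this order.*

**REMARK 2.** Weak memory helps late. Multiply fixed positive lag coefficients by a small $\epsilon$. In a nonrecursive lag set, some difference of two lags is not a lag, so (B.1) shows that $\nu$ has order $\epsilon^2$. Hence $\Psi$ has order $\sqrt{NT}$ until $NT$ reaches order $\epsilon^{-8}$.

## 6. Extensions

### 6.1. Block Averages

Keskin et al. (2021) divide each day into blocks of 16 and 8 hours, and take $r_{i,t}$ to be the customer's average price in the preceding block. More generally, fix any division of the day into consecutive blocks. The kernel $\Phi_{t,j}$ is then periodic in $t$. We impose (2) with $\bar c_j=\bar\kappa\max_t\Phi_{t,j}$. For blocks of 16 and 8 hours, its first condition is $\bar\kappa<8\underline b/23$.

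**THEOREM 4. (REGRET WITH BLOCK AVERAGES)** *Suppose that $\underline\kappa>0$ and some block has at least two periods. Then the minimax regret has order $\log T+N\Lambda_T$, and the experiment-free policy attains this order.*

Here the instrument is an earlier price in the current block. It affects the next block's load, and hence the optimal price now, but it does not enter current consumption.

### 6.2. Clusters of Users

Suppose that the parameters also depend on a cluster label of $z_i$, and that different user clusters are more than $\eta$ apart. Join customers whose user features are within $\eta$, and run one copy of the policy on each connected component. Each component lies in one user cluster, and the number of components is at most the $\eta$-packing number of $\mathcal X$. Summing Theorem 2 over the components gives the same bound, with $\nu$ the smallest index among the user clusters.

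## 7. Concluding Remarks

The cost of learning a lagged price effect depends sharply on the form of the lag. A single lag and exponential smoothing, two of the most convenient modeling choices, belong to the exceptional family in which optimal prices never identify price sensitivity. Moving averages, hour-and-day lags and block averages all allow logarithmic regret without experiments.

Our results assume linear consumption, known kernels, serially independent features and separated clusters. We have not tracked the dependence on the feature dimension, and we have not treated the lagged consumption effect of Keskin et al. (2021).

## Appendix A: Proof of Proposition 1

**An envelope.** We use the Wiener–Hopf factorization (Feller 1971, §XVIII.3). For a symmetric integer-valued random variable $X$ and $0<s<1$, it states that $1-s\,\mathbb Ez^X$ is a positive multiple of $|1-\sum_{j\ge1}G_jz^j|^2$ on $|z|=1$, where $G_j\ge0$ and $\sum_jG_j\le s$.

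Take $\mathbb P(X=\pm j)$ proportional to $\bar c_j$ and $s=\sum_j\bar c_j/\underline b$. For some $\underline h>0$,
$$2\underline b-\sum_j\bar c_j(z^j+z^{-j})=\underline h\,\Big|1-\sum_jG_jz^j\Big|^2 .$$
Comparing coefficients, and evaluating at $z=1$, gives
$$2\underline b-\underline h=\underline h\sum_lG_l^2,\qquad \underline hG_j-\bar c_j=\underline h\sum_lG_lG_{l+j},\qquad 2\Big(\underline b-\sum_j\bar c_j\Big)=\underline h(1-\rho)^2. \tag{A.1}$$
Summing the middle identity over $j\ge n$ yields $\underline h(1-\rho)\sum_{j\ge n}G_j\le\sum_{j\ge n}\bar c_j$. Hence $\sum_jjG_j<\infty$.

**Part (a).** Consider the convex set defined by
$$0\le w_{t,0}\le2\underline b-\underline h,\qquad 0\le w_{t,j}\le\underline hG_j-\bar c_j,\qquad 0\le q_t\le\frac{\rho\bar a}{1-\rho}.$$
On this set, $h_{t,k}\ge\underline h$ and $0\le u_{t,k,j}\le\underline hG_j$. By (A.1), the right side of (3) maps the set into itself.

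Take two arrays $w,w'$ in the set and let $\Delta_j=\sup_t|w_{t,j}-w'_{t,j}|$. By the mean value theorem, their images differ at index $j$ by at most
$$\sum_{l\ge1}\big(\Delta_lG_{l+j}+G_l\Delta_{l+j}+\Delta_0G_lG_{l+j}\big).$$
In the norm $\Delta_0+2\sum_{j\ge1}\Delta_j$, the images therefore differ by at most $\rho^2\Delta_0+2\rho\sum_{j\ge1}\Delta_j$. So the equation for $w$ is a $\rho$-contraction. Given $w$, the equation for $q$ is a $\rho$-contraction in the supremum norm. Both maps are Lipschitz in the parameters, and hence so are their fixed points and (4).

Finally, the last identity in (A.1) gives
$$\frac{\underline a}{2\bar b}\le\varphi_t\le\frac{\bar a}{\underline h(1-\rho)}+\rho p_{\max}=(1-\rho)\frac{\bar a}{2(\underline b-\sum_j\bar c_j)}+\rho p_{\max}.$$
Condition (2) now provides $\delta_0$.

**Part (b).** Hold the prices up to period $t$ fixed, and let $(k,a)$ come from a fresh feature draw. Define
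$$J_t=\sum_{s=t+1}^H\mathbb E_{k,a}\left[\frac{\big(a+q_s+\sum_{j\ge s-t}u_{s,k,j}\,p_{s-j}\big)^2-(a+q_s)^2}{2h_{s,k}}\right].$$
Then $0\le J_t\lesssim\sum_jjG_j\lesssim1$. Let $J_t^0$ be the value of this expression at $p_t=0$. Expanding in $p_t$ and using (3),
$$J_t=J_t^0+p_t\Big(q_t+\sum_{j\ge1}w_{t,j}p_{t-j}\Big)+\tfrac12w_{t,0}p_t^2 .$$
Adding the mean revenue and completing the square gives
$$p_t(D_t-\varepsilon_t)+J_t=J_t^0+\tfrac12h_t\varphi_t^2-\tfrac12h_t(p_t-\varphi_t)^2 .$$
Given the history before period $t$, the mean of $J_t^0+\frac12h_t\varphi_t^2$ is $J_{t-1}+\mathbb E_{k,a}[(a+q_t)^2/(2h_{t,k})]$. Telescoping,
$$\mathbb E\sum_{t=1}^Tp_tD_t=\Gamma-\mathbb EJ_T-\tfrac12\,\mathbb E\sum_{t=1}^Th_t(p_t-\varphi_t)^2,$$
where $\Gamma$ does not depend on the policy. The choice $p_t=\varphi_t$ is feasible. Moreover, $J_T=0$ if $H=T$, and $J_T=O(1)$ if $H=\infty$. Summing over customers proves (b).

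**Part (c).** The iterates do not depend on $t$. They stay in $\mathcal U$, because $u\star v\in\mathcal U$ whenever $u\in\ell^1$ and $v\in\mathcal U$. Thus $(w_0,w,q)$ solves a rational fixed-point equation in the finite-dimensional space $\mathbb R\times\mathcal U\times\mathbb R$. Its Jacobian is bounded and block triangular, with diagonal blocks of norm at most $\rho$. The analytic implicit function theorem gives (c). Q.E.D.

This proof applies to all $\kappa_k\in[0,\bar\kappa]^m$, whatever the value of $\underline\kappa$.

## Appendix B: Proofs of Results in §5.1

**LEMMA 1.** *Let $v\in\mathcal U$ be nonnegative, with $v_1>0$ and $v\star v=\beta v$ for some scalar $\beta$. Then $v_j=v_1\lambda^{j-1}$ for some $\lambda\in[0,1)$.*

**Proof.** The cone $\mathcal H=\{y\in\mathcal U:y\ge0,\ v\star y=\beta y\}$ is closed, pointed and finite-dimensional, so its extreme rays generate it. It is invariant under $S$. If $y$ spans an extreme ray, then
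$$\beta y=v_1Sy+\sum_{l\ge2}v_lS^ly$$
is a sum of two elements of $\mathcal H$. Hence $Sy=\lambda y$ for some $\lambda\ge0$, and $\lambda<1$ because $y$ is summable. It follows that $\sum_lv_l\lambda^l=\beta$, which determines $\lambda$ uniquely. So $\mathcal H$ is a single geometric ray, and it contains $v$. Q.E.D.

**Proof of Theorem 1.** If $\mathcal V$ is closed under $v\mapsto v\star v$, then the iterates of (5) stay in $\mathcal V$, and $\nu=0$. A recursive memory has this property, since $v\star v=\sum_nv_{ng}S^{ng}v$. This proves (a).

For (b) and (c), note that the iterates are supported on multiples of $g$. On such sequences, the map $v\mapsto(v_g,v_{2g},\dots)$ preserves $\star$ and norms, and turns $S^g$ into $S$. We may therefore assume $g=1$.

*Positive coefficients.* Suppose that all entries of all $\kappa_k$ are positive. Then the $u_k$ have a common support $\mathcal J$, which contains every lag with $\Phi_j\neq0$. By (5),
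$$u_{k,j}\ge w_j\ge(f_k/h_k)\,u_{k,l}\,u_{k,l+j}\qquad\text{for all }j,l\ge1 .$$
So $\mathcal J$ is closed under positive differences. Its greatest common divisor is 1, and Euclid's algorithm gives $1\in\mathcal J$. Taking $l=1$ shows that, for some finite $B$,
$$u_k\in\mathcal K=\{v\ge0:\ v_{j+1}\le Bv_j\text{ for all }j\ge1\}.$$
In particular, $\mathcal J$ is an initial segment of the positive integers.

*Part (c).* Suppose that $\nu=0$, so that $u_k\in\mathcal V$. A lag set must then equal $\mathcal J$, and so it is recursive. For a single kernel $\phi$, each $u_k$ is a positive multiple of $\phi$. Thus $\phi_1>0$, and (5) gives $\phi\star\phi=\beta\phi$. By Lemma 1, the memory is recursive.

*Part (b).* Suppose that $w^\perp$ vanishes on a set of positive measure. By analyticity it vanishes for all $\kappa=(\kappa_k)_k\in[0,\bar\kappa]^{Km}$. We show that the memory is recursive.

The Lipschitz bound gives $u_k=O(\|\kappa\|)$. By (3), $w_0$ and $w$ are then $O(\|\kappa\|^2)$, and
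$$w=\sum_k\frac{f_k}{2b_k}\,c_k\star c_k+O(\|\kappa\|^3). \tag{B.1}$$
The quadratic term must lie in $\mathcal V$ for all $\kappa\ge0$. Being a polynomial, it does so for all real $\kappa$. Hence $v\star v\in\mathcal V$ for every $v\in\mathcal V$.

The set $\{v\in\mathcal V\cap\mathcal K:\|v\|_1=1\}$ is compact and convex. It is nonempty, since it contains $u_k/\|u_k\|_1$ for the positive coefficients used to define $\mathcal K$. The continuous map
$$v\mapsto\frac{v+v\star v}{\|v+v\star v\|_1}$$
sends this set into itself. By Brouwer's theorem it has a fixed point $v$, which satisfies $v\star v=\beta v$. Also $v_1>0$, since $v$ is a nonzero element of $\mathcal K$. By Lemma 1, $\mathcal V$ contains $e=(1,\lambda,\lambda^2,\dots)$ for some $\lambda\in[0,1)$.

Let $y\in\mathcal V$. Polarization gives $e\star y+y\star e\in\mathcal V$. Since $y\star e$ is a multiple of $e$, we get $e\star y\in\mathcal V$. In other words, the operator $E=S(I-\lambda S)^{-1}$ preserves $\mathcal V$. Then $I+\lambda E=(I-\lambda S)^{-1}$ maps $\mathcal V$ injectively into itself, and hence onto itself. Therefore $S=E(I+\lambda E)^{-1}$ preserves $\mathcal V$. Q.E.D.

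## Appendix C: Proofs of Results in §5.2

**Proof of Proposition 2.** Put $M=Nn$ and $\tau=\hat\nu+\delta$, so that $\tau\lesssim1$. We may assume $\tau>0$. The errors are bounded, so we may discard events of probability $O(1/n_*)$.

*Step 1: Clusters, frequencies and means.* Cover the support by $O(1)$ balls of radius $\eta/6$ centered in it. The epoch contains $n_*$ independent draws of $\xi$. Except with probability $O((1-f_0)^{n_*})$, each ball contains a draw, so each support point is within $\eta/3$ of a draw.

On this event no edge joins different clusters. No cluster contains several components either, because their closed $\eta/3$-neighborhoods would disconnect it. The nearest-neighbor classifier is therefore correct.

The same argument applies to the preceding epoch. We condition on the history before epoch $n$, assume that its classifier is correct, and work with the true labels. The empirical frequencies and first moments are averages of $n_*$ independent bounded terms. Since $f_k\ge f_0$, the frequencies and means contribute $O(1/n_*)$ to $\mathbb E\,\mathcal E_{2n}^2$.

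*Step 2: A change of regressors.* Fix $k$, and let $\chi_{i,t}$ indicate that $\xi_{i,t}$ is in cluster $k$. Define
$$y_{i,t}=\frac1\tau\Big(\frac1{\hat h_k}\sum_j\hat w_j^\perp p_{i,t-j}+\delta\omega_{i,t}\Big),\qquad\zeta_{i,t}=(1,\xi_{i,t},r_{i,t},y_{i,t}).$$
All norms on $\mathcal U$ are equivalent, so $\|\hat w^\perp\|_1\lesssim\tau$ and $\zeta_{i,t}$ is bounded.

By (3), $\hat q$ is affine in $z_i$. When $\chi_{i,t}=1$, the price is therefore $\tau y_{i,t}$ plus a fixed affine function of $(x_{i,t},r_{i,t})$ with bounded coefficients. Substituting this into (1), mean consumption becomes $\vartheta_i^\top\zeta_{i,t}$, where $\vartheta_i$ is linear in $\theta_k$ and has last entry $-b_k\tau$. Inverting the substitution gives
$$\|\hat\theta_k^{(i)}-\theta_k^{(i)}\|\lesssim\tau^{-1}\|\hat\vartheta_i-\vartheta_i\| \tag{C.1}$$
for the new estimate.

The arrays $(\vartheta_i)_{i\le N}$ range over a linear space $\mathcal L$ of dimension at most $d+m+2$. On $\mathcal L$, define
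$$\|v\|_N^2=\frac1N\sum_i\|v_i\|^2,\qquad Q(v)=\frac1M\sum_{i,t}\chi_{i,t}(v_i^\top\zeta_{i,t})^2,$$
where $t$ runs over the epoch.

*Step 3: The mean of $Q$.* Fix a customer and a period $t\ge n+L$ in the epoch. Condition on the customer's labels, with label $k$ in period $t$, and on the customer's features and signs before period $t-L$.

The vector $\mathbf p=(p_{t-1},\dots,p_{t-L})$ then solves $(I-\mathbf G)\mathbf p=\mathbf e$, where $\mathbf G$ is deterministic with row and column sums at most $\rho$. The entries of $\mathbf e$ are independent. Their variances are $\gtrsim1$, because cluster covariances are at least $f_0I$ and the coefficient vector of $\xi$ is bounded away from zero on $\Theta$. Since $\|I-\mathbf G\|\le2$, we get $\operatorname{Cov}(\mathbf p)\gtrsim I$.

For a vector $v=(v_0,v_\xi,v_r,v_y)$,
$$v^\top\zeta_t=v_0+v_\xi^\top\xi_t+\frac{v_y\delta}\tau\,\omega_t+\sum_js_jp_{t-j},\qquad s=\sum_lv_{r,l}\,\phi^l+\frac{v_y\hat w^\perp}{\hat h_k\tau}\in\mathcal U .$$
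The three random terms are conditionally independent. By the choice of $L$ and by orthogonality,
$$\sum_{j\le L}s_j^2\gtrsim\|s\|_2^2\gtrsim\|v_r\|^2+v_y^2\hat\nu^2/\tau^2 .$$
The conditional variance of $v^\top\zeta_t$ is thus $\gtrsim\|v_\xi\|^2+\|v_r\|^2+v_y^2$. Since $\zeta_t$ is bounded, the second moment also controls $v_0^2$. Using $f_k\ge f_0$ and summing over customers and periods, $\mathbb EQ(v)\gtrsim\|v\|_N^2$ on $\mathcal L$.

*Step 4: Concentration of $Q$.* Within the epoch, prices depend only on features and signs. Changing $(\xi_{i,t},\omega_{i,t})$ changes $p_{i,t}$ by $O(1)$. Later changes obey $|\Delta p_{i,s}|\le\sum_jG_j|\Delta p_{i,s-j}|$. Hence $\sum_s|\Delta p_{i,s}|\lesssim1$ and $\sum_s\|\Delta\zeta_{i,s}\|\lesssim1$.

Consider the entry of the matrix of $Q$ indexed by two members $v,v'$ of an orthonormal basis of $\mathcal L$. Resampling an entire period changes it by $O(M^{-1}\sum_i\|v_i\|\|v_i'\|)=O(1/n)$. In the fully heterogeneous setting, $v_i$ does not depend on $i$, and resampling one pair $(i,t)$ changes the entry by $O(1/M)$.

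By the Efron–Stein inequality, each entry has variance $O(1/n_*)$. By Chebyshev's inequality, $Q(v)\gtrsim\|v\|_N^2$ on all of $\mathcal L$, except with probability $O(1/n_*)$.

*Step 5: Least squares.* The true parameter is feasible, so $v=\hat\vartheta-\vartheta$ satisfies
$$Q(v)\le2W(v),\qquad W(v)=\frac1M\sum_{i,t}\chi_{i,t}\,\varepsilon_{i,t}\,v_i^\top\zeta_{i,t}.$$
For each member $v'$ of the orthonormal basis, $\mathbb EW(v')^2\lesssim1/M$. So the norm of the functional $W$ satisfies $\mathbb E\|W\|^2\lesssim1/M$. On the event of Step 4, $\|v\|_N\lesssim\|W\|$. Applying (C.1) and summing over the at most $1/f_0$ clusters completes the proof. Q.E.D.

**Proof of Theorem 2.** By Proposition 1(a), in epoch $n$,
$$\frac1N\sum_i(\hat\varphi_{i,t}-\varphi_{i,t})^2\lesssim\mathcal E_n^2,\qquad|\hat\nu-\nu|\lesssim\mathcal E_n. \tag{C.2}$$
Let $M=Nn$ and $Y_n=\delta^2+M^{-1}(\hat\nu+\delta)^{-2}$. The choice of $\delta$ ensures $Y_n\lesssim M^{-1/2}$. Proposition 2 then gives $\mathbb E\,\mathcal E_n^2\lesssim M^{-1/2}+1/n_*$ for $n\ge4L$. We claim that for these $n$,
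$$\mathbb EY_n\lesssim\min\Big\{\frac1{\sqrt M},\frac1{M\nu^2}\Big\}+\frac1{n_*}. \tag{C.3}$$

This is immediate if $\nu\le2M^{-1/4}$. Otherwise, on the event $\hat\nu>\nu/2$ we have $\delta=0$ and $Y_n\le4/(M\nu^2)$. By (C.2) and Markov's inequality, the complementary event has probability
$$\lesssim\frac1{\nu^2\sqrt M}+\min\Big\{1,\frac1{\nu^2n_*}\Big\}\le\frac1{\nu^2\sqrt M}+\frac1{\nu\sqrt{n_*}}.$$
Multiplying by $M^{-1/2}$ gives at most $2/(M\nu^2)+1/n_*$. This proves (C.3).

Now combine (C.2), (C.3) and Proposition 2. For $n\ge8L$, the contribution of epoch $n$ to $\mathbb E\sum_{i,t}(p_{i,t}-\varphi_{i,t})^2$ is
$$\lesssim M\,\mathbb E[\mathcal E_n^2+\delta^2]\lesssim\min\{\sqrt M,\nu^{-2}\}+M/n_* .$$
Earlier epochs contribute $O(N)$. Since
$$\min\{x,\nu^{-2}\}\lesssim\int_{x/\sqrt2}^x\frac{dy}{1+\nu^2y}\qquad\text{and}\qquad\int_0^{\sqrt{NT}}\frac{dy}{1+\nu^2y}=\Psi(\nu,NT),$$
the first terms sum to $O(\Psi(\nu,NT))$. The second terms sum to $O(N\log T)$ in the mixed setting. In the fully heterogeneous setting they sum to $O(\log T)$, which is $O(\Psi(\nu,NT))$ because $\nu$ is bounded. Proposition 1(b) completes the proof. Q.E.D.

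## Appendix D: Proofs of Results in §5.3

**Proof of Theorem 3.** We use smooth families of instances indexed by $s\in[-\bar s,\bar s]$, with prior density $\bar s^{-1}\cos^2(\pi s/2\bar s)$. Let $I_t$ be the prior mean of the Fisher information in the data available when pricing in period $t$. The van Trees inequality (Gill and Levit 1995) states that every estimator based on these data satisfies $\mathbb E(\hat s-s)^2\ge(\pi^2\bar s^{-2}+I_t)^{-1}$.

Let $\varphi^s$ be the rule (4) for instance $s$. Suppose that $|\varphi_{i,t}^s-\varphi_{i,t}^{s'}|\gtrsim|s-s'|$ for every history. Choose $\hat s$ to minimize $|p_{i,t}-\varphi_{i,t}^{\hat s}|$. Then $|\hat s-s|\lesssim|p_{i,t}-\varphi^s_{i,t}|$, and so
$$\mathbb E(p_{i,t}-\varphi_{i,t}^s)^2\gtrsim(\bar s^{-2}+I_t)^{-1}. \tag{D.1}$$

*Family 1: Shifting the intercepts.* Add $s$ to every $\gamma_k$, with $\bar s=\epsilon_0$ and $H=T$. This leaves $w$, $h$ and $\nu$ unchanged, and $q_t$ is nondecreasing in $s$. So $\varphi^s_{i,t}$ has slope at least $1/(2\bar b)$. Also $I_t=N(t-1)/\sigma^2$. By (D.1) and Proposition 1(b), the Bayes regret is
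$$\gtrsim\sum_{t=1}^T\frac N{1+N(t-1)}\gtrsim N+\log T. \tag{D.2}$$
This proves (a) when $\nu\ge\nu_0$, for any fixed $\nu_0\in(0,1)$.

*Family 2: Rotating demand about the optimal price.* Let $\nu<\nu_0$ and $H=\infty$. Let $\tilde\varphi$ be the rule of the given instance with $u_k$ replaced by $u_k-w^\perp\in\mathcal V$. In each cluster, $\tilde\varphi$ is affine in $(x_{i,t},r_{i,t})$ with bounded coefficients. Adding $s(\tilde\varphi_{i,t}-p_{i,t})$ to mean consumption therefore gives another instance of (1) for small $|s|$. With dots denoting derivatives at $s=0$,
$$\dot b_k=1,\qquad\dot a=\frac{a+q}{h_k},\qquad\dot c_k=\frac{u_k-w^\perp}{h_k}.$$

Differentiate the right side of (3) while holding $(w_0,w,q)$ fixed. Apart from the terms containing $w^\perp$, each of the two factors in a numerator has relative derivative $1/h_k$. The denominator has relative derivative $2/h_k$. These cancel, so the derivative is $O(\nu)$. By the implicit function theorem, $\dot w_0$, $\dot w$ and $\dot q$ are $O(\nu)$. Differentiating (4) now gives
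$$\dot\varphi=-\varphi/h_k+O(\nu).$$
We have $\varphi/h_k\ge p_{\min}/(2\bar b)$, and second derivatives are bounded. Hence, for small constants $\nu_0$ and $s_0$, the slope condition for (D.1) holds on $|s|\le s_0$.

Let $\tau=\max\{\nu,(NT)^{-1/4}\}$ and $\bar s=s_0\tau$. After decreasing $s_0$, every index $\nu'$ in the family satisfies $|\nu'-\nu|\le\tau/2$. Thus $\Psi(\nu',NT)\asymp\Psi(\tau,NT)\asymp\Psi(\nu,NT)$.

Put $Z=\mathbb E\sum_{i,t}(p_{i,t}-\varphi_{i,t}^s)^2$. Since $|\tilde\varphi-\varphi^s|\lesssim\tau$,
$$I_t=\sigma^{-2}\,\mathbb E\sum_i\sum_{t'<t}(\tilde\varphi_{i,t'}-p_{i,t'})^2\lesssim Z+N(t-1)\tau^2 .$$
Summing (D.1) over customers and periods gives
$$Z\gtrsim\sum_{t=1}^T\frac N{\tau^{-2}+Z+N(t-1)\tau^2}\ge\frac1{\tau^2}\log\Big(1+\frac{x^2}{1+\tau^2Z}\Big),\qquad x=\tau^2\sqrt{NT}\ge1.$$
Either $\tau^2Z\ge x$, or the logarithm is at least $\log(1+x/2)$. In both cases, $Z\gtrsim\tau^{-2}\log(1+x)=\Psi(\tau,NT)$.

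By Proposition 1(b), the Bayes regret is at least $C^{-1}\Psi(\nu,NT)-CN$ for a constant $C$. The larger of this bound and (D.2) is $\gtrsim\Psi(\nu,NT)+N$. This proves (a).

*Family 3: Tilting the weather.* Take one cluster and an interior parameter with a nonzero coefficient on some time-heterogeneous coordinate. Rescale that coordinate to $[-1,1]$ and give it the density $(1+sx)/2$, with $\bar s=1/2$. Let the other varying coordinates be independent and uniform. Only the time-heterogeneous observations carry information about $s$, so $I_t\lesssim t$.

The mean $A_1$ is affine in $s$ with nonzero slope. Take $H=T$, and fix a lag $j$ with $c_{1,j}>0$. By (3), $q_t$ is linear in $A_1$, with slope at least $c_{1,j}/(2\bar b)$ for $t\le T-j$. By (D.1), the Bayes regret is $\gtrsim N\sum_{t\le T-j}1/t$. Together with (D.2), which covers bounded $T$, this proves (b). Q.E.D.

**Proof of Corollary 1.** The recursive case follows from Theorems 1(a), 2 and 3. In the other case, the lower bound follows from (D.2) and Theorem 3(b).

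For the upper bound, the number of estimated clusters is at most the $\eta$-packing number of $\mathcal X$. The estimates thus range over a compact set, if we allow clusters of frequency zero, which do not affect (5). On this set $\hat\nu$ is continuous, and it is positive by Theorem 1(c). Hence $\hat\nu\gtrsim1$. Proposition 2 with $\delta=0$ gives $\mathbb E\,\mathcal E_n^2\lesssim1/n_*$ for $n\ge4L$. By (C.2) and Proposition 1(b),
$$R(N,T)\lesssim N+\sum_{\text{epochs }n\le T}\frac{Nn}{n_*}\lesssim\log T+N\Lambda_T .$$
Q.E.D.

## Appendix E: Proof of Theorem 4

Parts (a) and (b) of Proposition 1 cover periodic kernels. Let $t$ be the second period of a block, and let $t+l$ be the first period of the next block. Then $\Phi_{t,1}=0$ and $\Phi_{t,2}>0$. Both $p_t$ and $p_{t-1}$ enter $r_{t+l}$, so (3) gives, for every estimate,
$$\hat w_{t,1}\ge\frac{\underline\kappa^2\,\Phi_{t+l,l}\,\Phi_{t+l,l+1}}{2\bar b}\gtrsim1 .$$

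Follow the proof of Proposition 2 with the original regressors $\zeta=(1,\xi,r,p)$, so that (C.1) holds with $\tau=1$. In Step 3, take $L=2$ and a period $t$ as above. For $v=(v_0,v_\xi,v_r,v_p)$, substitute (4) for $p_t$ in $v^\top\zeta_t$. The coefficients of $p_{t-1}$, $p_{t-2}$ and $\xi_t$ are, respectively,
$$v_p\,\hat w_{t,1}/\hat h_{t,k},\qquad v_r\Phi_{t,2}+O(|v_p|),\qquad v_\xi+O(|v_p|).$$
The first controls $v_p$, and the other two then control $v_r$ and $v_\xi$. So the conditional variance is $\gtrsim\|v_\xi\|^2+v_r^2+v_p^2$.

Such periods make up a fixed fraction of every sufficiently long epoch, so $\mathbb EQ(v)\gtrsim\|v\|_N^2$. Steps 1, 4 and 5 use only the cluster assumptions, boundedness and the envelopes $\bar c$ and $G$, and they are unchanged. Thus $\mathbb E\,\mathcal E_n^2\lesssim1/n_*$ after a bounded number of periods. The upper bound follows as in Corollary 1.

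For the lower bound, Family 1 is unchanged and gives $N+\log T$. In Family 3, every price affects consumption within one day. The slope of $q_t$ in $A_1$ is therefore $\gtrsim1$ outside the last day, which gives $N\log T$ in the mixed setting. Q.E.D.
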